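# A Short Proof of the Heading Equations for Shortest Dubins Paths Through Three Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sadeghi and Smith used circle inversion to obtain equations for the optimal mid-point heading of a Dubins path through three points. We give an elementary proof of their result, assuming as they do that both end points are at least four turning radii from the mid-point. For the type of a shortest path, and with the angles in their geometric ranges, the equations have exactly one solution, and it gives the optimal heading. The only result we quote is the classical description of shortest paths between two configurations. The same argument yields error bounds for an approximate heading and a scalar iteration that converges with ratio at most $1/\sqrt3$.

## I. Introduction

The Dubins vehicle is a standard model for an aircraft that cannot stop or turn sharply. We take its minimum turning radius as the unit of length. A path is then *feasible* if its position and heading obey

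$$\dot x=\cos\alpha,\qquad \dot y=\sin\alpha,\qquad |\dot\alpha|\le 1 .$$

In the three-point problem, the first and last configurations are given, and the vehicle must cross a prescribed mid-point with a heading of its choice. The central result of Sadeghi and Smith [1, Proposition IV.2] characterizes the best heading, for points at least $4$ apart, as the unique solution of three trigonometric equations.

*Related work:* The proof in [1] imports the fact that the two arcs at the mid-point are equal, from Goaoc, Kim and Lazard [4] (see also Ma and Castañón [3]). It then inverts the path in a circle, shows that two image circles are congruent, and applies the cosine law. Parallel segments are treated separately, and no argument for uniqueness is given.

The derivative of path length with respect to a heading is computed in [4]. Kirszenblat, Ayala and Rubinstein [5] derive it concisely as a torque. Setting it to zero leaves two possibilities: the arcs are equal, or they add up to a full circle. Rathinam and Khargonekar [6] resolve this dichotomy when the end headings are free, and locate the optimum by bisection. Other approaches use optimal control [7], [8], analytic geometry [9] or non-smooth optimization [10]. Our comparison path uses the device of inserting a segment at a suitable tangent, as in Kim and Cheong [11].

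*Contributions:* The derivative formula and the equal-arc property are known, but we prove both here. The simplification comes from parametrizing each half of the path by its *arc at the mid-point*. The heading is then an explicit function of this arc, involving one arcsine with Lipschitz constant $1/\sqrt3$. That single estimate justifies the first variation, including for pieces of length zero, and gives uniqueness and convergence. No inversion, maximum principle or convexity theory is needed.

We also recover the error bounds of [1] in the configuration drawn there, and improve two of them. Our iteration differs from the bisector update of [1]. For that update we prove convergence only when both distances to the mid-point are at least $4.06$.

Section II gives the estimate, and Section III states the problem and proves the equal-arc property. Section IV proves the main theorem. Section V contains the algorithmic consequences.

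## II. Preliminaries

Write $e(\phi)=(\cos\phi,\sin\phi)$, and let $\equiv$ denote equality modulo $2\pi$. The letter $S$ denotes a segment, and $C$ a unit-radius arc turning left ($L$) or right ($R$). Any piece may have length zero. As in [1], we start from the following two-point result.

**Fact II.1** ([2], [4]). *Between two configurations whose positions are at least $4$ apart, there is a shortest feasible path of type $CSC$.*

For $a\ge3$, $\mu\in\{1,-1\}$ and real $t$, define

$$h(t)=\operatorname{sgn}(t)(1-\cos t),\qquad p(t)=\arcsin\frac{h(t)-\mu}{a}. \tag{1}$$

**Lemma II.2** (Basic estimate). *We have $a\cos p(t)\ge\sqrt3\,|\sin t|$, and $p$ is $1/\sqrt3$-Lipschitz.*

*Proof.* Since $|h-\mu|\le 2-\cos t\le3$, the function $p$ is defined and continuous, and

$$a^2\cos^2p\ \ge\ a^2-(2-\cos t)^2\ \ge\ 3\sin^2t+2(1+\cos t)^2. \tag{2}$$

Away from the odd multiples of $\pi$, it follows that $|p'|=|\sin t|/(a\cos p)\le1/\sqrt3$. ∎

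## III. Problem Formulation

### A. Three-Point Dubins Path

**Problem III.1.** Let $X_i$ and $X_f$ be configurations whose positions are at distance at least $4$ from a point $\mathbf x_m$. Find the heading $\alpha^*$ at $\mathbf x_m$ of a shortest feasible path from $X_i$ through $\mathbf x_m$ to $X_f$.

The further assumption in [1], that the two end points are at least $4$ apart, is not needed.

Put $\mathbf x_m$ at the origin. A *leg* is a $CSC$ path that ends at the origin and starts at distance at least $4$ from it. We describe a leg as follows:

- Its first arc has length $s\ge0$ and center $-a\,e(\beta)$, so that $a\ge3$. We set $\mu=1$ if this arc turns right and $\mu=-1$ if it turns left.
- Its segment has length $\ell\ge0$.
- Its last arc has signed length $t$, positive for a right turn, and ends with heading $\alpha$.

By Fact II.1, every optimal heading is realized by a shortest path made of two $CSC$ paths, and from now on "shortest path" means one of these. One exists by compactness, since all arcs may be taken of length at most $2\pi$.

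The first half of such a path is a leg. Reversing the second half and reflecting it in the $y$-axis gives another leg, with the same turning directions and with final heading $-\alpha$. We use subscripts $1$ and $2$ for the two legs.

### B. Properties of the Three-Point Path

**Lemma III.2** (One leg).

1. *Every leg satisfies*
$$\alpha\equiv\beta+p(t)-t,\qquad \ell=a\cos p(t)-\sin|t|. \tag{3}$$
2. *With the initial configuration fixed, a leg can be deformed through legs so that $\alpha$ moves slightly in either chosen direction. Along the deformation, $t$ is a continuous, strictly decreasing function of $\alpha$, and the length $\Lambda$ satisfies $d\Lambda/d\alpha=-h(t)$.*

*Proof.* The segment has direction $\alpha+t$. Take this direction as the first coordinate axis. The last arc then starts at $(-\sin|t|,\,h(t))$, so the first arc has center $(-\ell-\sin|t|,\ h(t)-\mu)$. Comparing with $-a\,e(\beta)$ and writing $u=\alpha+t-\beta$, we get

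$$a\sin u=h(t)-\mu,\qquad a\cos u=\ell+\sin|t|. \tag{4}$$

Thus $\sin u=\sin p(t)$. If $\cos u$ were negative, Lemma II.2 would give

$$\sqrt3\,|\sin t|\le -a\cos u\le|\sin t|,$$

which forces $\cos u=0$, a contradiction. Hence $u\equiv p(t)$, proving (3).

For part 2, move $t$ to one side of its value $t_0$. Define $\alpha$ and $\ell$ by (3), and put $s(t)=s(t_0)-\mu\,(p(t)-p(t_0))$. The pieces join up because (4) holds, and $\ell\ge0$ by Lemma II.2. We therefore have a leg as long as $s\ge0$.

If $s(t_0)>0$, this holds near $t_0$. If $s(t_0)=0$, either turning circle of the initial configuration can serve as the first circle. On a short interval to the chosen side of $t_0$, the function $h$ is monotone, and for both circles $p$ moves in the same direction as $h$. One of the two signs $\mu$ therefore makes $s$ increase.

By Lemma II.2, $\alpha=\beta+p(t)-t$ is continuous and strictly decreasing in $t$. Finally, $\Lambda=s+a\cos p+|t|-\sin|t|$, so

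$$d\Lambda=-(\mu+a\sin p)\,dp+h\,dt=-h\,(dp-dt)=-h\,d\alpha .$$

This computation is valid away from the odd multiples of $\pi$. The formula for $d\Lambda/d\alpha$ extends to those points by continuity and the mean value theorem. ∎

The next lemma will be used to remove a full circle from a path.

**Lemma III.3** (Detour). *Suppose that a leg has $t\ge0$ and that its segment has direction $0$. Put $d=\ell+\sin t$. Then some feasible path of length at most $s+d+2$ joins the same initial configuration to the origin with heading $0$.*

*Proof.* The first arc ends at $(-d,h)$, where $h=h(t)\in[0,2]$ and $d\ge0$ by (3).

Suppose $d\ge2$. Choose $\psi\in[0,\pi/2]$ with $2(1-\cos\psi)=h$. After the first arc, go straight to $(-2\sin\psi,h)$, turn right through $\psi$, and turn left through $\psi$. The length is $s+d+2(\psi-\sin\psi)\le s+d+\pi-2$.

Suppose $d<2$. Then $9\le a^2=d^2+(h-\mu)^2$ forces $\mu=-1$ and $h>0$. The leg starts at $(-d-\sin s,\ h+1-\cos s)$, so

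$$16\le d^2+(h+1)^2+1+2\big(d\sin s-(h+1)\cos s\big).$$

The first three terms add up to less than $14$, so $d\sin s>(h+1)\cos s$. Hence $s$ exceeds the polar angle $\psi\in(0,\pi/2]$ of the vector $(d,h)$, and the first arc passes through the heading $-\psi$. Cut the arc there and insert the segment $(d,-h)$. The rest of the arc now ends at the origin with heading $0$. The length is $s+\sqrt{d^2+h^2}\le s+d+2$. ∎

**Lemma III.4** (Equal arcs). *In a shortest path, $t_1=t_2\in(-\pi,\pi)$.*

*Proof.* We have $|t_1|,|t_2|<2\pi$, since a full turn within one leg could be deleted. By Lemma III.2, turning the mid-point heading changes the total length at the rate $h(t_2)-h(t_1)$, so $h(t_1)=h(t_2)$. After a reflection we may assume $t_1,t_2\ge0$. Then $\cos t_1=\cos t_2$, and two cases must be excluded.

Suppose $t_1=t_2>\pi$. A small increase of $\alpha$ lowers $t_1$ and raises $t_2$. Since $h$ decreases on $(\pi,2\pi)$, the rate becomes negative and the path gets shorter.

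Suppose $t_1+t_2=2\pi$. The two segments then have the same direction, which we rotate to $0$. Since $\sin t_1+\sin t_2=0$, the path has length $s_1+d_1+s_2+d_2+2\pi$. Applying Lemma III.3 to both legs gives a feasible path through $\mathbf x_m$ of length at most $s_1+d_1+s_2+d_2+4$, which is shorter. ∎

## IV. Optimal Path and the Heading Equations

### A. Optimality Condition

By Lemma III.4, a shortest path has type $C_1S_2C_3S_4C_5$, and $\mathbf x_m$ divides $C_3$ into two arcs of equal length $t^*\in[0,\pi)$. Reflect the instance, if necessary, so that $C_3$ turns right. We use the following notation, adapted from [1]:

- $A=-a\,e(\beta_1)$ and $B=b\,e(-\beta_2)$ are the centers of $C_1$ and $C_5$, with $a=|A\mathbf x_m|$ and $b=|B\mathbf x_m|$.
- $\mu_A=1$ if $C_1$ turns the same way as $C_3$, and $\mu_A=-1$ otherwise. The sign $\mu_B$ is defined likewise for $C_5$.

In the configuration drawn in [1], $B-A$ has direction $0$ and $\mathbf x_m$ lies above the line $AB$. There $\beta_1$ and $\beta_2$ are the angles of the triangle $A\mathbf x_mB$ at $A$ and $B$. Our signed angles cover all other configurations as well.

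**Theorem IV.1** ([1, Proposition IV.2]). *Take these data from any shortest path of Problem III.1, and consider the equations*

$$\mu_A+a\cos(\beta_1+\theta-\alpha)\;=\;\mu_B+b\cos(\beta_2+\theta+\alpha)\;=\;1-\sin\theta\;=\;\frac1{2R} \tag{5}$$

*for a heading $\alpha$, an angle $\theta$ and a radius $R\in(0,\infty]$, in the ranges*

$$|\theta|\le\frac\pi2,\qquad \beta_1+\theta-\alpha,\ \ \beta_2+\theta+\alpha\in[0,\pi]\pmod{2\pi}. \tag{6}$$

*There is exactly one solution, and its $\alpha$ is the heading $\alpha^*$ of that path at $\mathbf x_m$.*

*Proof.* Let $p$ and $q$ be the arcsine in (1) for $(a,\mu_A)$ and $(b,\mu_B)$, respectively. Put $t=\pi/2-\theta\in[0,\pi]$, so that $1-\sin\theta=h(t)$. Then (5) and (6) say that $R=1/(2h(t))$ and that the two angles in (6) are $\pi/2-p(t)$ and $\pi/2-q(t)$. The latter conditions read

$$\alpha\equiv\beta_1+p(t)-t,\qquad -\alpha\equiv\beta_2+q(t)-t. \tag{7}$$

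These are the heading relations (3) for the two legs, so $(\alpha^*,t^*)$ is a solution.

For any solution, adding the two relations gives

$$W(t):=2t-p(t)-q(t)\equiv\beta_1+\beta_2 .$$

By Lemma II.2, $W$ is strictly increasing. Also $W(\pi)-W(0)<2\pi$, because $p(\pi)>p(0)$ and $q(\pi)>q(0)$. So at most one $t\in[0,\pi]$ satisfies the congruence, and $t$ determines $\theta$, $R$ and $\alpha$. ∎

### B. Special Cases

Opposite segment directions ($t^*=\pi/2$) and collinear segments ($t^*=0$, $R=\infty$) need no separate argument. An arc of length zero may be given either turning direction. The congruent circles of [1, Lemma IV.1] are also explained: both segment lines lie at distance $h(t^*)$ from $\mathbf x_m$, so both invert to circles of radius $1/(2h(t^*))$.

The ranges (6) are implicit in [1], where these quantities are angles of triangles, and uniqueness fails without them. For example, let $\mu_A=\mu_B=1$, $a=b$ and $\beta_1=\beta_2=\beta$. For $\alpha=0$ and $\alpha=\pi$, the system (5) reduces to $\sin\theta\pm a\cos(\beta+\theta)=0$. Each of these equations has a root with $|\theta|\le\pi/2$.

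## V. Three-Point Dubins Algorithm

Add a multiple of $2\pi$ to $\beta_2$ so that $\Sigma=\beta_1+\beta_2$ lies in $[W(0),W(0)+2\pi)$. Then $W(t^*)=\Sigma$. The triangle angles of Section IV need no adjustment, because their sum lies in $[0,\pi]$ and $-\pi<W(t^*)<2\pi$.

With $\bar\alpha=(\beta_1-\beta_2)/2$ and a suitable real representative of $\alpha^*$, the relations (7) become

$$t^*=\frac{\Sigma+p(t^*)+q(t^*)}2,\qquad \alpha^*=\bar\alpha+\frac{p(t^*)-q(t^*)}2. \tag{8}$$

### A. Approximation Method

The heading $\bar\alpha$ is the approximation proposed in [1], and (8) gives its error exactly. The following estimates are proved in the Appendix.

**Proposition V.1** (Error of the approximate heading). *For a shortest path of Problem III.1, the error $|\alpha^*-\bar\alpha|$ is*

1. *zero if $\mu_A=\mu_B$ and $a=b$;*
2. *less than $\pi/18$ if $\mu_A=\mu_B=1$;*
3. *at most $\pi/5$ for every type, provided $\Sigma\le\pi$;*
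4. *at most $\pi/4$ in all cases.*

Triangle angles satisfy $\Sigma\le\pi$. In the configuration of [1], this proposition therefore implies the bounds $0$, $\pi/9$, $\pi/5$ and $11\pi/36$ of [1, Proposition V.1].

### B. Iterative Method

Starting from $\tau_0=\pi/2$, compute

$$\tau_{k+1}=\frac{\Sigma+p(\tau_k)+q(\tau_k)}2,\qquad \alpha_k=\bar\alpha+\frac{p(\tau_k)-q(\tau_k)}2. \tag{9}$$

**Corollary V.2.** *In Problem III.1, iteration (9) converges for each of the eight $CSCSC$ types. For the type of a shortest path, $|\alpha_k-\alpha^*|\le\frac\pi2\,3^{-(k+1)/2}$.*

*Proof.* Both right-hand sides in (9) are $1/\sqrt3$-Lipschitz in $\tau_k$. In particular, the first is a contraction of $\mathbb R$. For the type of a shortest path its fixed point is $t^*$, by (8), and $|\tau_0-t^*|\le\pi/2$. ∎

Problem III.1 is thus solved by evaluating the two-point Dubins lengths at the eight limiting headings and keeping the best.

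The method of [1] instead keeps the type fixed and replaces $\alpha$ by the bisector of the two segment directions. If the bisector is followed continuously in $\alpha$, then (3) shows that this update is

$$T(\alpha)=\bar\alpha+\tfrac12\big(p(|t_1|)-q(|t_2|)\big).$$

Here $t_1$ and $t_2$ are the unique real solutions of

$$\alpha=\beta_1+p(|t_1|)-t_1,\qquad -\alpha=\beta_2+q(|t_2|)-t_2 .$$

Modulo $2\pi$, they are the lengths of the two right-turning arcs at $\mathbf x_m$.

**Corollary V.3** (compare [1, Lemma V.2 and Corollary V.3]). *For the type of a shortest path of Problem III.1, $\alpha^*$ is the only fixed point of $T$. If both end points are at least $4.06$ from $\mathbf x_m$, the iterates of $T$ converge to $\alpha^*$ from any start.*

*Proof.* Since $T(\alpha)-\alpha=(t_1-t_2)/2$, fixed points correspond to solutions of $2t=\Sigma+p(|t|)+q(|t|)$. By (8) and Lemma II.2, the only solution is $t^*$.

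Under the stronger distance assumption, $a^2,b^2>28/3$. We use (2) together with

$$a^2-(2-\cos t)^2=4\sin^2t+\big(a^2-\tfrac{28}3\big)+3\big(\cos t+\tfrac23\big)^2 .$$

This shows that $p$, and likewise $q$, is $\kappa$-Lipschitz for some $\kappa<1/2$. Then $t_1$ and $t_2$ are $1/(1-\kappa)$-Lipschitz in $\alpha$, and $T$ has Lipschitz constant at most $\kappa/(1-\kappa)<1$. ∎

**Remark V.4** (Distances close to $4$). At distance $4$, the map $T$ need not be a contraction. Take the type $LSRSL$ with $a=b=3$ and $\beta_1=\beta_2=\pi/3$. These data arise from three points forming an equilateral triangle of side $4$. The fixed point has $t\approx1.966$ and $\ell_1=\ell_2\approx0.897$, so $T'=-\sin t/\ell_1\approx-1.03$ there, and it repels. We therefore make no convergence claim for $T$ at distances in $[4,4.06)$. Iteration (9) covers that range.

## VI. Conclusion and Future Work

When both end points are at least four turning radii from the mid-point, the heading equations of [1] follow from the coordinates of two circle centers and the equal-arc property. In the ranges (6), they reduce to one monotone scalar equation. At shorter distances the estimate (2) can fail and $CCC$ paths can be optimal, so that case would need further ideas.

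## Appendix: Proof of Results

*Proof of Proposition V.1.* Evaluate $h$, $p$ and $q$ at $t^*$. By symmetry assume $p\ge q$. By (8), the error is $(p-q)/2$.

In case 1, $p=q$. In case 2, $\sin p=-\cos t^*/a$ and $\sin q=-\cos t^*/b$ have the same sign, so $p-q\le\arcsin\frac13<\pi/9$.

For cases 3 and 4, first let $h\le1$. Then $p-q\le\arcsin\frac23+\arcsin\frac13<2\pi/5$, which gives both bounds.

Now let $h>1$. Then $0\le q\le p\le\pi/2$, which gives case 4. Suppose that $\Sigma\le\pi$ and $p-q>2\pi/5$. Then $p>2\pi/5$ and $q<\pi/10$, so (8) gives $t^*<4\pi/5$. Hence

$$\sin p\le\frac{2+\cos(\pi/5)}3<0.94<\sin\frac{2\pi}5,$$

which contradicts $p>2\pi/5$. ∎
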